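# Robust Model Selection Criteria with a Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** The goodness-of-fit term of AIC and BIC in linear regression is equivariant, does not increase when a regressor is added, ignores independent variables and obeys a chain rule. We call a functional on distributions with finite second moments *coherent* if it has these properties and satisfies a mild regularity condition, and we ask how robust it can be. We prove that every coherent criterion lies between the conditional Shannon entropy and the least squares criterion. At the normal regression model it therefore has, along contaminations with bounded relative density, the influence function of AIC. In particular, the pseudodistance criterion is not coherent. We modify it to obtain coherent criteria $H_\gamma$, $\gamma>0$. For normal errors and any design with finite entropy, a fraction $\varepsilon<1/(1+\gamma)$ of outliers with root mean square standardized residual at most $R\ge1$ changes $H_\gamma$ by $O(\varepsilon\ln(eR/\varepsilon))$, uniformly in the number of regressors. At the univariate normal model, the rate at which the upward bias grows with $R$ is exactly the smallest possible among coherent criteria with the same implosion breakdown point. In fixed dimension and under a bounded density condition, $m=o(n/\ln n)$ arbitrary outliers change a sample version by $O_P(m\ln n/n)$. For clean normal data, this version is within $O_P(1/n)$ of least squares.

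**Keywords:** model selection; pseudodistance; chain rule; entropy; robustness

## 1. Introduction

The Akaike and Bayesian information criteria [1,2] measure the fit of a linear regression by the logarithm of the residual variance, which a single outlier can inflate without bound. Robust replacements have been built from M-estimators [3,4] and from density power divergences [5]. Toma, Karagrigoriou and Trentou [6] used the pseudodistances of [7,8] to define the Pseudodistance based Information Criterion (PIC), and proved that its goodness-of-fit term has a bounded influence function. Recent proposals include [9,10].

The residual variance also has an algebraic structure. Explaining $Y_1$ and then $Y_2$ from $Y_1$ gives the same total fit as the opposite order. This chain rule makes regressions with different responses comparable. It is why BIC gives equal scores to Markov equivalent Bayesian networks, a fact on which standard search algorithms rely [11,12].

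This structure appears twice in [6]. The regression criterion is introduced there through joint laws of regressors and response, and is then written in terms of residuals alone (Equations (36)–(38) of [6]). For the Kullback–Leibler divergence, that passage is the chain rule. The same paper notes that pseudodistances can lack the information processing property. We ask whether a robust criterion must give up this structure and, if not, how much robustness is compatible with it.

The closest results in robust statistics concern scatter matrices. Nordhausen and Tyler [13] showed that robust scatter matrices often lose the algebraic properties of the covariance. Virta [14] proved that, under a continuity condition, the covariance is the only scatter matrix that is additive or that commutes with all linear maps. Grzegorczyk [15] recently obtained a robust score equivalent network score from latent weights shared by all variables, and observed that conditional independences need not be preserved. In information theory, the characterizations of entropy by additivity and subadditivity [16,17] assume invariance under arbitrary measure preserving relabellings, which a criterion for linear models does not have.

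We prove three main results about *coherent* criteria, defined in Section 2 on laws with finite second moments.

1. Shannon entropy is the smallest coherent criterion and least squares is the largest (Theorem 1). This excludes bounded influence at the normal model.
2. There are coherent criteria whose bias under normal errors is nevertheless only $O(\varepsilon\ln(eR/\varepsilon))$, for a small fraction $\varepsilon$ of outliers of size $R$ (Theorems 2 and 3).
3. At the normal model, resistance to inliers and the growth rate of the bias caused by distant outliers obey an exact trade-off, which the new criteria attain (Theorem 4).

Robustness with the influence function of maximum likelihood was first achieved for estimators by Beran [18], and normal smoothing was used for that purpose by Basu and Lindsay [19]. Here the smoothing has to be chosen separately for each set of variables without destroying the inequalities between the sets.

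Section 2 recalls the pseudodistance criterion and defines coherence. Section 3 contains the main results and a sample version of the new criteria. Section 4 applies them to variable selection and to Bayesian networks. Proofs are collected in Appendix A.

## 2. Pseudodistances and Coherent Criteria

All random vectors have finite second moments. Functionals depend only on laws, and we write either a vector or its law as the argument. *Mallows convergence* means convergence in law together with convergence of second moments. We denote by $\Phi_d$ the standard normal law on $\mathbb R^d$. The symbols $N$ and $Z_\Sigma$ stand for centered normal vectors, with covariances $\mathrm{Id}$ and $\Sigma$, independent of everything else.

Let $h(V)\in[-\infty,\infty)$ be the differential entropy, with $h(V)=-\infty$ if $V$ has no density. Let $h(Y|X)$ be the average entropy of the conditional laws. We use their standard properties [20]. Put $c_0=\frac12\ln(2\pi e)$ and

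$$g(V)=\tfrac12\ln\det(2\pi e\operatorname{Cov}V),\qquad g(Y|X)=\min_B\,g(Y-BX).$$

At an empirical measure, $2n\,g(Y|X)$ is the goodness-of-fit term of AIC and BIC.

Fix $\gamma>0$ and write $a=1+1/\gamma$. The discrepancy used in [6] between a model density $p_\theta$ and the law of $V\in\mathbb R^d$ is

$$W_\theta=\frac1{1+\gamma}\ln\int p_\theta^{1+\gamma}\,dx-\frac1\gamma\ln E\,p_\theta^\gamma(V).\tag{1}$$

If $p_\theta$ is normal with mean $\mu$ and covariance $\gamma\Sigma$, then $E\,p_\theta^\gamma(V)$ is proportional to the density of $V+Z_\Sigma$ at $\mu$. Collecting the determinants gives

$$(1+\gamma)\inf_\theta W_\theta=\inf_{\Sigma\succ0}\big\{a\,h_\infty(V+Z_\Sigma)-(a-1)\,h(Z_\Sigma)\big\}+d\cdot\mathrm{const},\tag{2}$$

where the min-entropy $h_\infty$ is minus the logarithm of the maximal density. The population form $C_\gamma(Y|X)$ of PIC is the infimum of (2) over $V=Y-\beta^tX$. We shift it so that it equals $c_0$ at $\Phi_1$.

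Consider the following properties of a criterion $C(Y|X)$ for a scalar response. The regressors $X$ may be absent.

**(R1)** $C(cY+\beta^tX+\alpha\,|\,AX+b)=C(Y|X)+\ln|c|$ for $c\neq0$ and invertible $A$.

**(R2)** $C(Y|X,X')\le C(Y|X)$, with equality if $X'$ is independent of $(X,Y)$.

**(R3)** $C(Y_1|X)+C(Y_2|X,Y_1)=C(Y_2|X)+C(Y_1|X,Y_2)$.

Least squares has all three, and $C_\gamma$ has the first two. Under (R1)–(R3), the sum $H(V)=\sum_jC(V_j|V_1,\dots,V_{j-1})$ does not depend on the order of the coordinates. Permutations and triangular matrices generate all invertible matrices, so $H$ satisfies (C1)–(C3) below, up to normalization. We therefore work with $H$.

**Definition 1.** A functional $H$ with values in $[-\infty,\infty)$, defined in all dimensions, is *coherent* if the following conditions hold.

**(C1)** $H(AV+b)=H(V)+\ln|\det A|$ for invertible $A$, and $H(\Phi_1)=c_0$.

**(C2)** $H(X,Y)=H(X)+H(Y)$ if $X$ and $Y$ are independent.

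**(C3)** $H(X,X',Y)+H(X)\le H(X,X')+H(X,Y)$. Here $X$ may be absent, in which case $H(X)=0$.

**(C4)** $H(V+Z_\Sigma)>-\infty$ for $\Sigma\succ0$, and $H$ is upper semicontinuous for Mallows convergence.

When $H(X)>-\infty$, the associated regression criterion is $H(Y|X)=H(X,Y)-H(X)$.

Both $g$ and $h$ are coherent. For $g$, (C3) is the Hadamard–Fischer inequality. For $h$, semicontinuity follows from $h(V)=\frac d2\ln 2\pi+\frac12E|V|^2-\mathrm{KL}(V\|\Phi_d)$. The definition does not assume that $H$ comes from a divergence or a loss function.

## 3. Model Selection Criteria with a Chain Rule

### 3.1. The Two Extreme Criteria

**Theorem 1.** *For every coherent $H$ and all random vectors $X,Y$,*

$$H(X)+h(Y|X)\ \le\ H(X,Y)\ \le\ H(X)+g(Y|X).\tag{3}$$

*In particular, $h\le H\le g$.*

The conditions involve only linear maps, yet the lower bound is the fit of the best nonlinear and nonparametric model. The two bounds touch at the normal regression model

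$$Y=\alpha+\beta^tX+\sigma\xi,\qquad \xi\sim\Phi_1\text{ independent of }X,\qquad h(X)>-\infty,\tag{4}$$

where $\sigma>0$ and $X$ may be absent. Let $P$ be this law and let $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$. Under any law, $\xi$ denotes the standardized residual $(Y-\alpha-\beta^tX)/\sigma$.

**Corollary 1.** *Let $H$ be coherent and let $dQ/dP$ be bounded. Under $P_\varepsilon$,*

$$-\varepsilon^2\chi^2(Q\|P)\ \le\ H(Y|X)-c_0-\ln\sigma-\frac\varepsilon2\int(\xi^2-1)\,dQ\ \le\ 0.\tag{5}$$

Along these contaminations, every coherent criterion thus has the unbounded influence function $(\xi^2-1)/2$ of least squares.

The criterion $C_\gamma$ is upper semicontinuous, being an infimum of continuous functionals. By (2), it is finite when the data have a nondegenerate normal component. If it satisfied (R3), it would therefore come from a coherent $H$. However, choosing $p_\theta$ standard normal in (1) bounds its value at $(1-\varepsilon)\Phi_1+\varepsilon Q$ by $c_0-a\ln(1-\varepsilon)$ for every $Q$, which contradicts (5). Hence PIC violates the chain rule. So does every criterion with bounded influence that satisfies (R1), (R2) and the same regularity.

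### 3.2. A Robust Family of Coherent Criteria

Neither extreme is robust. Distant outliers inflate $g$, and an atom of any mass sends $h$ to $-\infty$. Their convex combinations inherit both defects. We obtain a robust criterion by replacing $h_\infty$ in (2) with $h$.

For a positive semidefinite matrix $K=A^tA$, put

$$I(V;K)=h(AV+N)-h(N).$$

This is the mutual information between $V$ and a noisy measurement of precision $K$, and it does not depend on the choice of $A$. For $u>1$, let

$$c(u)=\min_{k>0}\Big\{\frac u2\ln(1+k)-\frac12\ln k\Big\}=\frac u2\ln u-\frac{u-1}2\ln(u-1).$$

For $u=a$, the minimum is attained only at $k=\gamma$. For $V\in\mathbb R^d$, define

$$F(V;K)=a\,I(V;K)-\tfrac12\ln\det K+d\,(c_0-c(a)),\qquad H_\gamma(V)=\inf_{K\succ0}F(V;K).\tag{6}$$

With $\Sigma=K^{-1}$, this reads

$$H_\gamma(V)=\inf_{\Sigma\succ0}\{a\,h(V+Z_\Sigma)-(a-1)h(Z_\Sigma)\}-d\,c(a).$$

The expression in braces also occurs in Lieb's form of the entropy power inequality [21].

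**Theorem 2.** *For every $\gamma>0$, the functional $H_\gamma$ is coherent.*

The main point is (C3), since the best precision matrices for $(X,X')$ and for $(X,Y)$ need not agree on $X$.

#### 3.2.1. Robustness Properties

**Theorem 3.** *Let $P$ be the model (4) and let $0<\varepsilon<1/(1+\gamma)$. Let $Q$ be any law of $(X,Y)$ with $\int\xi^2dQ\le R^2$, where $R\ge1$. Under $P_\varepsilon$, $H_\gamma(X)$ is finite and*

$$-(1+\gamma)\,c(a)\,\varepsilon\ \le\ H_\gamma(Y|X)-c_0-\ln\sigma\ \le\ a\,\varepsilon\ln\frac{eR}{\varepsilon}.\tag{7}$$

The bounds do not depend on the number of regressors or on their law, and $Q$ may contain leverage points. For least squares, the bias can reach $\frac12\ln(1-\varepsilon+\varepsilon R^2)$.

#### 3.2.2. Optimality

For $0<\varepsilon<1$ and $R\ge1$, the maximal upward bias of $H$ at the univariate normal model is

$$B_H(\varepsilon,R)=\sup\Big\{H\big((1-\varepsilon)\Phi_1+\varepsilon Q\big)-c_0:\ \int x^2dQ\le R^2\Big\}.$$

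The *implosion breakdown point* measures how much contamination is needed to make a fit appear perfect:

$$b(H)=\sup\Big\{\varepsilon\in[0,1):\ \inf_QH\big((1-\varepsilon)\Phi_d+\varepsilon Q\big)>-\infty\text{ for every }d\Big\}.$$

**Theorem 4.** *Let $H$ be coherent and let $0<\varepsilon<1$.*

*(a) For every $R\ge1$ and $\gamma>0$, $\ B_{H_\gamma}(\varepsilon,R)\le(1+1/\gamma)\,B_H(\varepsilon,R)$.*

*(b) With the right side read as $1$ when $b(H)=1$,*

$$\liminf_{R\to\infty}\frac{B_H(\varepsilon,R)}{\ln R}\ \ge\ \min\Big\{1,\frac{\varepsilon}{1-b(H)}\Big\}.\tag{8}$$

*(c) We have $b(H_\gamma)=1/(1+\gamma)$. For $H=H_\gamma$, the limit in (8) exists and equals the right side.*

Thus a logarithmic dependence on the size of the outliers is unavoidable, and its best coefficient is known for every breakdown point in $(0,1)$. The theorem also gives the tuning parameter a direct meaning. If an implosion breakdown point $b$ is required, then $\gamma=(1-b)/b$ minimizes the growth rate in (8), for all $\varepsilon$ at once.

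### 3.3. Estimation and Limit Properties

At an empirical measure $P_n$ we have $I(P_n;K)\le\ln n$, so $H_\gamma(P_n)=-\infty$. We exclude the precisions that resolve individual observations and define

$$\widehat H(P_n)=\inf\big\{F(P_n;K):\ K\succ0,\ I(P_n;K)\le\tfrac14\ln n\big\}.\tag{9}$$

This statistic has the affine equivariance in (C1). Let $P_n$ come from $n$ independent copies of $V\in\mathbb R^d$, with $d$ and $\gamma$ fixed. We assume:

**(C5)** The orthogonal projections of $V$ on all nonzero subspaces have densities bounded by a common constant.

This holds, for instance, if $V$ has a nondegenerate normal component, or a bounded density with bounded support.

Let $P_n'$ be obtained by replacing $m=m_n$ observations with arbitrary points, which may depend on the sample. For $S\subset\{1,\dots,d\}$, let $\widehat H_S$ and $\widehat H'_S$ be the statistic (9) computed from the coordinates in $S$ of $P_n$ and of $P_n'$. Let $\widehat g_S$ be $g$ computed from the same coordinates of $P_n$.

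**Theorem 5.** *Assume (C5) and $\Delta_n:=m\ln(en)/n\to0$.*

*(a) With probability tending to one, $|\widehat H'_S-\widehat H_S|\le a\Delta_n$ for all $S$.*

*(b) With probability tending to one, $\widehat H'_{S\cup T}+\widehat H'_{S\cap T}\le\widehat H'_S+\widehat H'_T$ for all $S,T$.*

*(c) $\widehat H_S$ converges to $H_\gamma(V_S)$ in probability.*

*(d) If $V$ is normal and $S\ne\emptyset$, then*

$$2n\,(\widehat g_S-\widehat H_S)\ \longrightarrow\ \sum_{j\ge3}\Big(\frac\gamma{1+\gamma}\Big)^{j-1}\chi^2_{\nu_j}\quad\text{in law},$$

*where the chi-square variables are independent and $\nu_j=\binom{|S|+j-1}{j}$.*

The bound in (a) does not depend on the size of the outliers. Part (b) says that adding a regressor does not worsen the fit in the contaminated sample itself.

## 4. Applications

### 4.1. The Case of Linear Regression Models

Let $Y=\alpha+\beta^tX+\eta$, where $X\in\mathbb R^p$ and the error $\eta$ is independent of $X$. The error need not be normal or symmetric. Put $S_0=\{j:\beta_j\neq0\}$.

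**Proposition 1.** *If $h(X,Y)>-\infty$, then $H_\gamma(Y|X_S)=H_\gamma(\eta)$ for $S\supset S_0$, and $H_\gamma(Y|X_S)>H_\gamma(\eta)$ for all other $S$.*

From the contaminated sample, we select the set $S$ that minimizes

$$\widehat H'(X_S,Y)-\widehat H'(X_S)+\lambda_n|S|.\tag{10}$$

**Corollary 2.** *For fixed $p$, criterion (10) selects $S_0$ with probability tending to one in each of the following cases.*

*(a) $(X,Y)$ is nondegenerate normal, $\lambda_n\to0$ and $n\lambda_n/(1+m\ln n)\to\infty$.*

*(b) $(X,Y)$ satisfies (C5), $m=o(n/\ln n)$, and $\lambda_n$ is a positive constant below a threshold depending on $\gamma$ and on the law of $(X,Y)$.*

For $m=0$, case (a) includes the BIC penalty $\lambda_n=\ln n/(2n)$.

### 4.2. The Case of Bayesian Networks

Score a directed acyclic graph by adding (10) over its nodes, each regressed on its parents. Each term uses only one node and its parents.

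Any two Markov equivalent graphs are connected by reversals of edges $i\to j$ with $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$ [11]. For such an edge, the goodness-of-fit terms of $i$ and $j$ add up to $\widehat H'_{\mathrm{pa}(i)\cup\{i,j\}}-\widehat H'_{\mathrm{pa}(i)}$, which the reversal leaves unchanged. Hence equivalent graphs have exactly the same score whenever all terms are finite. Under the assumptions of Theorem 5, $m$ outliers change each node's term by at most $2a\Delta_n$, with probability tending to one.

## 5. Conclusions

Together with mild regularity, the algebraic properties of least squares confine a criterion between Shannon entropy and least squares itself. They exclude the bounded influence of PIC, but they allow a bias of order $\varepsilon\ln(eR/\varepsilon)$ at the normal model. The criteria $H_\gamma$ achieve this with the best possible growth rate in $R$ for their implosion breakdown point.

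For finite $R$, optimality is proved only up to the factor $1+1/\gamma$. The sample results are for fixed dimension, and the mean of the limit in Theorem 5(d) grows exponentially with $|S|$. We have not studied the computation of (9) or its behavior in small samples.

## Abbreviations

| | |
|---|---|
| AIC | Akaike Information Criterion |
| BIC | Bayesian Information Criterion |
| KL | Kullback–Leibler divergence |
| PIC | Pseudodistance based Information Criterion |

## Appendix A

We write $I(Y;K|X)=h(K^{1/2}Y+N|X)-h(N)$ for the conditional version of $I$.

**Lemma A1.** *Let $K,L,M$ be positive semidefinite.*

*(i) $0\le I(V;K+L+M)-I(V;K+M)\le I(V;K+L)-I(V;K)$.*

*(ii) $I(V;K)\le\frac12\ln\det(\mathrm{Id}+K\operatorname{Cov}V)\le\frac12\operatorname{tr}(K\operatorname{Cov}V)$. The first inequality is an equality for normal $V$.*

*(iii) For any laws $P,Q$,*

$$0\le I((1-\varepsilon)P+\varepsilon Q;K)-(1-\varepsilon)I(P;K)-\varepsilon I(Q;K)\le\varepsilon\ln(e/\varepsilon).$$

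*(iv) $I(\cdot\,;K)$ is continuous for Mallows convergence.*

**Proof.** Let $O_K=K^{1/2}V+N_K$, and define $O_L,O_M$ likewise with independent noises. Stacking measurements adds their precisions, so

$$I(V;K+L)-I(V;K)=h(O_L|O_K)-h(N_L).\tag{A1}$$

Conditioning also on $O_M$ decreases the right side, and conditioning further on $V$ makes it zero. This gives (i).

Part (ii) is the maximum entropy property of the normal law. For (iii), the entropy of a mixture exceeds the average entropy of its components by an amount between zero and the binary entropy of $\varepsilon$. The latter is at most $\varepsilon\ln(e/\varepsilon)$.

For (iv), $I(\cdot\,;K)$ is upper semicontinuous because $h$ is. It is lower semicontinuous because mutual information is weakly lower semicontinuous. □

**Lemma A2.** *Let $H$ be coherent. Below, $X$ may be absent.*

*(i) $H(V)\le g(V)$.*

*(ii) If $G$ is nondegenerate normal and independent of $(X,U)$, then $H(X,U+G)\ge H(X)+h(G)$.*

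*(iii) If $Y'=Y+\delta v+\sqrt\delta\,N$, where $\delta>0$ and $v=v(X,Y)$ is square integrable, then*

$$H(X,Y')\ge H(X,Y)-\frac\delta2E|v|^2.$$

**Proof.** By (C1) and (C2), $H=h=g$ on nondegenerate normal laws.

(i) We combine the rotation argument of [22] with the use of the central limit theorem in [14]. If $\operatorname{Cov}V$ is singular, an affine map with determinant 2 fixes $V$ almost surely, so $H(V)=-\infty$.

Otherwise, center $V$ and take $M=2^k$ independent copies $V_i$. Let $(s_{ji})$ be a Hadamard matrix of order $M$ and put $U_j=M^{-1/2}\sum_is_{ji}V_i$. By (C1)–(C3),

$$M\,H(V)=H(U_1,\dots,U_M)\le\sum_jH(U_j).$$

So $H(V)\le H(U_j)$ for some $j$. By Lindeberg's theorem, such signed sums converge in the Mallows sense to the centered normal law with covariance $\operatorname{Cov}V$, whatever the signs. Now apply (C4).

(ii) Split $G=G_1+G_2$ into independent normal vectors with covariances $\tau\operatorname{Cov}G$ and $(1-\tau)\operatorname{Cov}G$, where $0<\tau<1$. Put $U'=U+G_1$ and $X_\tau=X+\tau N$. By (C1)–(C3),

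$$H(X_\tau,U')+h(G_2)+H(X_\tau)=H(X_\tau,U',U+G)+H(X_\tau)\le H(X_\tau,U')+H(X_\tau,U+G).$$

The term $H(X_\tau,U')$ is finite by (C4), so it cancels. Moreover $H(X_\tau)\ge H(X)$, because

$$H(X)+h(\tau N)=H(X_\tau,\tau N)\le H(X_\tau)+h(\tau N).$$

Hence $H(X_\tau,U+G)\ge H(X)+h(G_2)$. Let $\tau\to0$ and use (C4).

(iii) Using (ii), then (C1), and then (C3) with (i),

$$H(X,Y)+h(\sqrt\delta N)\le H(X,Y,Y')=H(X,Y',Y'-Y)\le H(X,Y')+g(\delta v+\sqrt\delta N).$$

Finally, $g(\delta v+\sqrt\delta N)-h(\sqrt\delta N)=\frac12\ln\det(\mathrm{Id}+\delta\operatorname{Cov}v)\le\frac\delta2E|v|^2$. □

**Proof of Theorem 1.** For every matrix $B$, (C1), (C3) and Lemma A2(i) give

$$H(X,Y)=H(X,Y-BX)\le H(X)+g(Y-BX).$$

This is the upper bound.

For the lower bound, we generate $Y$ by many steps of the form in Lemma A2(iii). The idea comes from Föllmer's representation of entropy as the energy of a drift (see [23]) and from its discrete form in diffusion models [24]. We may assume $H(X)>-\infty$.

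*Step 1.* Suppose $Y=U+\sqrt sN$, with $s>0$ and $|U|\le r$. Fix $T>s$. For $t\in[s,T]$, let $p_t(y|x)$ be the conditional density of $U+\sqrt tN$ given $X=x$. Its score is

$$\nabla_y\ln p_t(y|x)=\frac{E[U\mid X=x,\ U+\sqrt tN=y]-y}{t}.$$

The expectation is taken under the law of $U$ given $X=x$, reweighted by $\exp\{(u^ty-|u|^2/2)/t\}$. Put $v_\tau(x,y)=\nabla_y\ln p_{T-\tau}(y|x)$. Since $U$ is bounded, differentiation gives

$$\|\nabla_yv_\tau\|\le C,\qquad |v_\tau|+|\partial_\tau v_\tau|\le C(1+|y|),\tag{A2}$$

uniformly in $x$ and in $\tau\in[0,T-s]$. Let $w$ be an independent Brownian motion, and solve

$$dY_\tau=v_\tau(X,Y_\tau)\,d\tau+dw_\tau,\qquad Y_0=U+\sqrt TN.$$

Given $X$, this is the equation of the time reversal of a Brownian motion started at $U$ [25]. Thus $Y_\tau$ has conditional density $p_{T-\tau}$, and $(X,Y_{T-s})$ has the law of $(X,Y)$. By de Bruijn's identity [20],

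$$\frac12\int_0^{T-s}E|v_\tau(X,Y_\tau)|^2d\tau=h(Y_0|X)-h(Y|X).\tag{A3}$$

Let $Y_0^\delta=Y_0,Y_1^\delta,\dots,Y_M^\delta$ be the Euler scheme with step $\delta=(T-s)/M$. Under (A2), $\max_kE|Y_k^\delta-Y_{k\delta}|^2\to0$ as $M\to\infty$ (see [26], Section 10.2; the constants do not depend on $x$). Parts (ii) and (iii) of Lemma A2 give

$$H(X,Y_M^\delta)\ge H(X)+h(\sqrt TN)-\frac\delta2\sum_{k<M}E|v_{k\delta}(X,Y_k^\delta)|^2.$$

By (A2), the subtracted term converges to (A3). By (C4),

$$H(X,Y)\ge H(X)+h(Y|X)-\big[h(Y_0|X)-h(\sqrt TN)\big].$$

The bracket is at most $r^2/(2T)$ by Lemma A1(ii). Letting $T\to\infty$ proves the lower bound in this case.

*Step 2.* For general $Y$, apply Step 1 to $U=Y1_{\{|Y|\le r\}}$ and let $r\to\infty$. Lemma A1(iv), applied given $X$, and Fatou's lemma yield

$$\liminf_{r\to\infty}h(U+\sqrt sN|X)\ge h(Y+\sqrt sN|X)\ge h(Y|X).$$

By (C4), $H(X,Y+\sqrt sN)\ge H(X)+h(Y|X)$. Let $s\to0$ and use (C4) again. □

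**Proof of Corollary 1.** Since $dP_\varepsilon/dP$ is bounded, $h(X)>-\infty$ under $P_\varepsilon$. Hence $H(X)$ is finite by Theorem 1. Put

$$\ell=c_0+\ln\sigma+\tfrac12(E_{P_\varepsilon}\xi^2-1)=c_0+\ln\sigma+\frac\varepsilon2\int(\xi^2-1)\,dQ.$$

The inequality $\ln x\le x-1$ gives $g(Y|X)\le\ell$. The difference $\ell-h(Y|X)$ is the average Kullback–Leibler divergence between the conditional laws of $Y$ under $P_\varepsilon$ and under $P$. It is at most $\mathrm{KL}(P_\varepsilon\|P)\le\chi^2(P_\varepsilon\|P)=\varepsilon^2\chi^2(Q\|P)$. Now apply (3). □

**Proof of Theorem 2.** Condition (C1) follows from $I(AV+b;K)=I(V;A^tKA)$ and the definition of $c(a)$. If $V$ is normal with covariance $\Sigma\succ0$, diagonalization shows that $F(V;\cdot)$ has the unique minimizer $\gamma\Sigma^{-1}$, with value $g(V)$.

Since $I(V+Z_\Sigma;K)\ge I(Z_\Sigma;K)$, we have $H_\gamma(V+Z_\Sigma)\ge g(Z_\Sigma)$ for every $V$. By Lemma A1(iv), $H_\gamma$ is an infimum of continuous functionals. This proves (C4).

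For the remaining conditions, we identify matrices with quadratic forms. A form in some of the coordinates is also a semidefinite form in all of them, with the same value of $I$.

*Condition (C3).* The argument is modelled on the fact that partial minimization over a lattice preserves submodularity [27]. Positive definite matrices do not form a lattice, but simultaneous diagonalization provides a substitute.

Take positive definite forms $K_1$ in $(x,x')$ and $K_2$ in $(x,y)$. Completing squares,

$$K_1=A_1(x)+D_1(x'-B_1x),\qquad K_2=A_2(x)+D_2(y-B_2x),$$

where the forms $A_i,D_i$ are positive definite and $\det K_i=\det A_i\det D_i$. Write $A_1=T^tT$ and $A_2=T^t\operatorname{diag}(\mu_j)T$. Define

$$K_\wedge=T^t\operatorname{diag}(\min\{1,\mu_j\})\,T,\qquad K_\vee=K_1+K_2-K_\wedge.$$

Then $K_\wedge$ is a positive definite form in $x$, and

$$K_\vee=A_\vee(x)+D_1(x'-B_1x)+D_2(y-B_2x),\qquad A_\vee=T^t\operatorname{diag}(\max\{1,\mu_j\})\,T.$$

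Hence $K_\vee$ is positive definite and

$$\det K_\vee\,\det K_\wedge=\det K_1\,\det K_2.\tag{A4}$$

The forms $K_1-K_\wedge$ and $K_2-K_\wedge$ are positive semidefinite. Taking them as $L$ and $M$ in Lemma A1(i), with $K=K_\wedge$, gives

$$I(X,X',Y;K_\vee)+I(X;K_\wedge)\le I(X,X';K_1)+I(X,Y;K_2).\tag{A5}$$

By (A4), the same inequality holds with $F$ in place of $I$. Taking the infimum over $K_1$ and $K_2$ proves (C3). If $X$ is absent, omit the forms in $x$.

*Condition (C2).* Write any positive definite form in $(x,y)$, with $y\in\mathbb R^q$, as $K=A(x)+D(y-Bx)$. Apply (A1) to these two summands and condition also on $X$. This gives

$$I(X,Y;K)\ge I(X;A)+I(Y;D|X).$$

Since $\det K=\det A\det D$,

$$H_\gamma(X,Y)\ge H_\gamma(X)+\inf_{D\succ0}\big\{aI(Y;D|X)-\tfrac12\ln\det D\big\}+q\,(c_0-c(a)).\tag{A6}$$

For independent $X$ and $Y$, the right side is $H_\gamma(X)+H_\gamma(Y)$. The reverse inequality is a case of (C3). □

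**Proof of Theorem 3.** Put $a'=a(1-\varepsilon)$, so that $a'>1$. By Lemma A1(iii), $aI(X;K)$ under $P_\varepsilon$ is at least $a'I(X;K)$ under $P$. Apply Theorems 1 and 2 with the parameter $\gamma'=1/(a'-1)$. Since $h(X)>-\infty$ under $P$, the function $a'I(X;K)-\frac12\ln\det K$ is bounded below. Hence $H_\gamma(X)$ is finite under $P_\varepsilon$.

By (C1), we may assume $Y=\xi$ and $\sigma=1$. Lemma A1(ii),(iii) and the inequality $1+\gamma R^2\le(1+\gamma)R^2$ give

$$H_\gamma(\xi)-c_0\le F(\xi;\gamma)-c_0=a\big[I(\xi;\gamma)-\tfrac12\ln(1+\gamma)\big]\le a\varepsilon\ln\frac{eR}\varepsilon.\tag{A7}$$

This holds for every $\varepsilon\in(0,1)$. Since $H_\gamma(\xi|X)\le H_\gamma(\xi)$, the upper bound follows.

Conditioning on the indicator of contamination gives $I(\xi;k|X)\ge\frac{1-\varepsilon}2\ln(1+k)$. By (A6),

$$H_\gamma(\xi|X)-c_0\ge c(a')-c(a).$$

The function $c$ is concave and $c(1+)=0$. Therefore $c(a')\ge c(a)(a'-1)/(a-1)=c(a)\,(1-(1+\gamma)\varepsilon)$. □

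**Proof of Theorem 4.** Call a law *admissible* if it occurs in the definition of $B_H(\varepsilon,R)$.

(a) If $\xi$ is admissible, so is $\xi'=(\sqrt\gamma\,\xi+N)/\sqrt{1+\gamma}$, because $(\gamma R^2+1)/(1+\gamma)\le R^2$. The bracket in (A7) equals $h(\xi')-c_0$. By Theorem 1, this is at most $H(\xi')-c_0\le B_H(\varepsilon,R)$.

(b) We couple many admissible variables so that a few linear combinations collect all their outliers. Take $\omega\in(1-b(H),1]$, or $\omega=1$ if $b(H)=0$. Take integers $1\le k<M$ with $\omega k/M\le\varepsilon$.

Let $A$ be a $k\times M$ matrix with orthonormal rows whose $k\times k$ submatrices $A_S$ are all invertible. One is obtained by orthonormalizing the rows of a Vandermonde matrix. Put $r^2=(R^2-1)/\max_S\|A_S^{-1}\|^2$.

Let $S$ be a uniformly random $k$-subset of $\{1,\dots,M\}$, let $J$ be Bernoulli with mean $\omega$, and let $G\sim\Phi_k$, all independent. Define $U,V\in\mathbb R^M$ by

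$$U_S=rJA_S^{-1}G,\qquad U_{S^c}=0,\qquad V=U+N.$$

The event $\{J=1,\ i\in S\}$ has probability $\omega k/M\le\varepsilon$. Given its complement, $V_i$ is standard normal. Given the event, the second moment of $V_i$ is at most $R^2$. Since $R\ge1$, each $V_i$ is admissible, and (C3) gives

$$H(V)\le M\,(c_0+B_H(\varepsilon,R)).\tag{A8}$$

Complete $A$ to an orthogonal matrix by rows $A'$. The vector $A'N$ is independent of $(AV,A'U)$, so Lemma A2(ii) gives

$$H(V)=H(AV,\,A'U+A'N)\ge H(AV)+(M-k)c_0.\tag{A9}$$

Now $AV=rJG+AN$. The law of $AV/\sqrt{1+r^2}$ therefore has the form $\omega\Phi_k+(1-\omega)Q$. By the choice of $\omega$,

$$H(AV)\ge\frac k2\ln(1+r^2)-C,$$

with $C$ independent of $R$. Together with (A8) and (A9), this gives $\liminf_{R\to\infty}B_H(\varepsilon,R)/\ln R\ge k/M$. Let $k/M$ increase to $\min\{1,\varepsilon/\omega\}$, and then let $\omega$ decrease to $1-b(H)$.

(c) For $\varepsilon<1/(1+\gamma)$, Lemma A1(iii) gives

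$$H_\gamma((1-\varepsilon)\Phi_d+\varepsilon Q)\ge d\,[c_0+c(a(1-\varepsilon))-c(a)].$$

Thus $b(H_\gamma)\ge1/(1+\gamma)=1-1/a$. On the other hand, (A7) and $H_\gamma\le g$ give

$$B_{H_\gamma}(\varepsilon,R)\le\min\{\ln R,\ a\varepsilon\ln(eR/\varepsilon)\}.$$

By (b), the limit in (8) exists and equals $\min\{1,a\varepsilon\}$. A larger value of $b(H_\gamma)$ would contradict (b) for small $\varepsilon$. □

**Proof of Theorem 5.** Subvectors inherit (C5), so except in (b) we may take $S=\{1,\dots,d\}$. Constants $C$ do not depend on $n$.

The measures $P_n$ and $P_n'$ share a component of mass $1-m/n$. For $m\ge1$, the remaining component of each has at most $m$ atoms, so its information $I$ lies in $[0,\ln m]$. Lemma A1(iii) gives

$$|I(P_n';K)-I(P_n;K)|\le\Delta_n\quad\text{for all }K.\tag{A10}$$

*Localization.* Intersections of at most $2d$ half-spaces form a Vapnik–Chervonenkis class, on which the empirical measure converges uniformly at rate $n^{-1/2}$ in probability [28]. We work on the event that this uniform error is at most $n^{-1/3}$ and that $\operatorname{tr}\operatorname{Cov}P_n\le\operatorname{tr}\operatorname{Cov}V+1$. Its probability tends to one.

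Let $K$ have eigenvalues $k_i$ and orthonormal eigenvectors $u_i$. Put $\Lambda=\frac12\sum_i\ln_+k_i$, and let $A$ have the rows $\sqrt{k_i}\,u_i^t$ for which $k_i>1$. By (C5), the image of $P_n$ under $A$ gives every unit cube mass at most $Ce^{-\Lambda}+n^{-1/3}$.

Summing over a grid of cubes, the convolution of this image with the standard normal law has density at most $C(e^{-\Lambda}+n^{-1/3})$. Since $h\ge h_\infty$ and $A^tA\preceq K$,

$$I(P_n;K)\ge\min\{\Lambda,\tfrac13\ln n\}-C.$$

Suppose $K$ satisfies the constraint in (9) for $P_n$ or for $P_n'$. For large $n$, (A10) forces the minimum above to be $\Lambda$. Both $F(P_n;K)$ and $F(P_n';K)$ are then at least

$$\frac{a-1}2\sum_i\ln_+k_i+\frac12\sum_i\ln_+\frac1{k_i}-C.$$

At $K=\mathrm{Id}$, both are bounded by Lemma A1(ii) and (A10). Hence both infima can be restricted to $\mathcal K=\{K:\kappa^{-1}\mathrm{Id}\preceq K\preceq\kappa\,\mathrm{Id}\}$, for any sufficiently large constant $\kappa$. On $\mathcal K$, both informations are bounded, so the constraint is inactive for large $n$. Thus

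$$\widehat H_S=\min_{\mathcal K}F(P_n;\cdot),\qquad\widehat H'_S=\min_{\mathcal K}F(P_n';\cdot).\tag{A11}$$

The minima exist because, by Lemma A1(i),(ii), $I(V;\cdot)$ is Lipschitz in operator norm with constant $\frac12\operatorname{tr}\operatorname{Cov}V$.

(a) This follows from (A10) and (A11).

(b) Let $K_1,K_2$ be minimizers in (A11) for the coordinates $S$ and $T$ of $P_n'$. Construct $K_\vee,K_\wedge$ as in the proof of Theorem 2. By (A5), their informations are bounded, so they satisfy the constraint in (9) for large $n$. Now use (A4) and (A5).

(c) Almost surely, $P_n$ converges to the law of $V$ in the Mallows sense. By Lemma A1(iv) and the Lipschitz bound, $F(P_n;\cdot)\to F(V;\cdot)$ uniformly on $\mathcal K$. Hence $\widehat H_S\to\min_{\mathcal K}F(V;\cdot)$ in probability. This holds for all large $\kappa$, so the limit is $H_\gamma(V)$.

(d) By equivariance, assume $V\sim\Phi_d$, and take $\kappa>\max\{\gamma,1/\gamma\}$. Let $\Gamma_n$ be the normal law with the sample mean $\bar V$ and the sample covariance $\Sigma_n$. Write $\nu^K$ for the convolution of a law $\nu$ with $\mathcal N(0,K^{-1})$. Then

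$$F(P_n;K)=F(\Gamma_n;K)-aD_n(K),\qquad D_n(K)=\mathrm{KL}(P_n^K\|\Gamma_n^K).\tag{A12}$$

By data processing, $D_n$ is nondecreasing in $K$.

We first find the limit of $D_n$ at $K=k\,\mathrm{Id}$, following the $\chi^2$ approach of [29]; see also [30]. Put $\rho=k/(1+k)$, let $e_\alpha$ be the orthonormal Hermite polynomials, and set $\zeta_{n,\alpha}=\sqrt n\int e_\alpha\,dP_n$. By Mehler's formula, $u_n=dP_n^K/d\Phi_d^K-1$ satisfies

$$\sqrt n\,u_n(y)=\sum_{\alpha\ne0}\rho^{|\alpha|/2}\zeta_{n,\alpha}\,e_\alpha(\sqrt\rho\,y).$$

Since $\sum_\alpha\rho^{|\alpha|}<\infty$, the central limit theorem in $L^2(\Phi_d^K)$ applies. In the limit, the $\zeta_{n,\alpha}$ become independent standard normal variables $\zeta_\alpha$.

The function $\psi(u)=(1+u)\ln(1+u)-u$ satisfies $0\le\psi(u)\le u^2$ for $u\ge-1$, and $\psi(u)\sim u^2/2$ at zero. Dominated convergence and the extended continuous mapping theorem [28] give

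$$2n\,\mathrm{KL}(P_n^K\|\Phi_d^K)=2n\int\psi(u_n)\,d\Phi_d^K=\sum_{\alpha\neq0}\rho^{|\alpha|}\zeta_{n,\alpha}^2+o_P(1).$$

Because $P_n$ and $\Gamma_n$ have the same first two moments, the left side is $2nD_n(K)+2n\,\mathrm{KL}(\Gamma_n^K\|\Phi_d^K)$. The second summand equals

$$n\rho|\bar V|^2+\tfrac n2\rho^2\operatorname{tr}\big[(\Sigma_n-\mathrm{Id})^2\big]+o_P(1)=\sum_{1\le|\alpha|\le2}\rho^{|\alpha|}\zeta_{n,\alpha}^2+o_P(1).$$

Hence $2nD_n(k\,\mathrm{Id})$ converges in law to $\sum_{|\alpha|\ge3}\rho^{|\alpha|}\zeta_\alpha^2$, which is continuous in $k$.

By the uniform convergence in (c), any minimizer $\widehat K$ of $F(P_n;\cdot)$ on $\mathcal K$ tends to $\gamma\,\mathrm{Id}$. So does the minimizer $\gamma\Sigma_n^{-1}$ of $F(\Gamma_n;\cdot)$, at which the value is $\widehat g_S$. Evaluating (A12) at these two points gives

$$aD_n(\gamma\Sigma_n^{-1})\le\widehat g_S-\widehat H_S\le aD_n(\widehat K).$$

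For each $\delta\in(0,\gamma)$, the middle term therefore lies between $aD_n((\gamma-\delta)\mathrm{Id})$ and $aD_n((\gamma+\delta)\mathrm{Id})$ with probability tending to one. Let $\delta\to0$, and note that $a=1/\rho$ when $k=\gamma$. □

**Proof of Proposition 1.** Both $h(X)$ and $h(\eta)$ are finite, so all terms are finite by Theorem 1. For $S\supset S_0$, use (C1) and (C2).

Otherwise, $\beta^tX$ is not a function of $X_S$, because $X$ has a density. Given $X$, the variable $\sqrt kY+N$ has a fixed law translated by $\sqrt k\,\beta^tX$. It is therefore not conditionally independent of $X$ given $X_S$. Hence

$$I(Y;k|X_S)>I(Y;k|X)=I(\eta;k)\quad\text{for all }k>0.$$

The function $f(k)=aI(Y;k|X_S)-\frac12\ln k$ is continuous. It tends to infinity as $k\to0$ and as $k\to\infty$, since $a>1$ and $I(\eta;k)\ge\max\{0,\,h(\eta)+\frac12\ln k-c_0\}$. So $f$ attains its infimum, which is strictly larger than $\inf_k\{aI(\eta;k)-\frac12\ln k\}$. Now apply (A6). □

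**Proof of Corollary 2.** (a) By Theorem 5(a),(d), the goodness-of-fit term in (10) differs from the empirical $g(Y|X_S)$ by $O_P(1/n+\Delta_n)=o_P(\lambda_n)$. For least squares, the difference between the fits of $S$ and $S_0$ is $O_P(1/n)$ if $S\supset S_0$, and has a positive limit otherwise. The penalty decides in the first case and is negligible in the second.

(b) By Theorem 5(a),(c), the goodness-of-fit term converges in probability to $H_\gamma(Y|X_S)$. It suffices that $p\lambda_n$ be smaller than every positive gap in Proposition 1. □
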